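\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]

\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcounter{hypB}
\newenvironment{hypB}{\refstepcounter{hypB}\begin{itemize}
  \item[({\bf B\arabic{hypB}})]}{\end{itemize}}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\Var}{\mathrm{Var}}
\date{}

\begin{document}

\begin{center}
{\Large \textbf{Sharp Variance Rates for Markov chain Simulation\\[2pt] in Multilevel Monte Carlo}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

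\begin{abstract}
Multilevel Monte Carlo requires estimates of the difference between expectations under two nearby
probability measures. Jasra, Law and Xu obtain one by running two Markov chains with the same random
numbers. If the update maps are within $\delta$ of each other, they bound the mean square error after
$N$ steps by $C\delta^2/N$, under assumptions that include contraction in mean square. This paper
determines how much contraction is needed. We first extend their theorem to contraction in a moment of
any order $p\le 2$, without compactness, uniform ergodicity or closeness in total variation. For smooth
synchronizing maps with a positive transition density we then show that the worst-case exponent of
$\delta$ is exactly $2\wedge\kappa$, where $\kappa$ is the positive zero of the moment Lyapunov exponent.
The bound $C\delta^2/N$ holds for all perturbations if and only if $\kappa>2$. Finally, splitting the pair
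of chains according to its separation raises the exponent to $2\wedge 2\kappa$ at the same order of cost.
Contraction in mean thus suffices for the full rate, and no algorithm that only evaluates the maps has a
better exponent in general. The assumptions are verified for attractive Gibbs samplers with arbitrarily
strong dependence and for a Metropolis-Hastings algorithm on a Hilbert space.
\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure that is accessible only through discretizations
$\pi_0,\pi_1,\dots$ of increasing accuracy and cost, and suppose that $\pi(\varphi)$ is to be computed.
The multilevel (ML) Monte Carlo method \cite{giles} estimates separately each term of
\begin{equation}\label{eq:ml}
\pi_L(\varphi)=\pi_0(\varphi)+\sum_{l=1}^L\Delta_l,\qquad \Delta_l:=[\pi_l-\pi_{l-1}](\varphi).
\end{equation}
Its efficiency depends on how fast the mean square error (MSE) of the estimate of $\Delta_l$ decays with $l$.

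We are concerned with the case where $\pi_l$ is sampled by Markov chain Monte Carlo (MCMC), in the form
$X_n=\xi_l(X_{n-1},U_n)$ with $(U_n)$ i.i.d. Jasra, Law and Xu \cite{jlx} drive the chains at levels $l$ and
$l-1$ by the same $(U_n)$ and subtract the two ergodic averages. Their main result
\cite[Theorem 3.1]{jlx} bounds the MSE by $Ch_l^\beta/N_l$ for bounded Lipschitz $\varphi$, where $h_l$ is the
discretization parameter and $N_l$ the number of steps. It assumes a compact state space and
\begin{enumerate}
\item[(J1)] uniform ergodicity, uniformly in $l$;
\item[(J2)] a Lipschitz property of the kernels;
\item[(J3)] total variation distances of order $h_l^\beta$ between consecutive kernels and targets;
\item[(J4)] $\bbE|\xi_l(x,U)-\xi_l(y,U)|^2\le\tau|x-y|^2$ for some $\tau<1$;
\item[(J5)] $\bbE|\xi_l(x,U)-\xi_{l-1}(x,U)|^2\le Ch_l^\beta=:\delta^2$.
\end{enumerate}
The authors suggest that (J4) might be weakened considerably, and they leave open whether the method is
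useful for algorithms with rejection.

Later work has mostly treated other couplings. Coupled independence samplers, following \cite{dodwell}, are
analyzed in \cite{mnt}. Their variance is typically of first order in the discrepancy between the
log-likelihoods \cite[Theorem 3.4]{mc26}. Importance sampling \cite{beskos,hoang,mc26} gives second order,
but needs the ratio of the target densities. The unbiased scheme of \cite{heng} retains compactness and
versions of (J1)--(J3). For diffusions, contractive dynamics are treated in \cite{gmsvz}, and
non-contractive ones in \cite{fang} by a change of measure. For infinitesimal perturbations of a diffusion,
\cite{assaraf} give sufficient conditions for common random numbers to have bounded variance, and observe
that the variance can otherwise be infinite. To our knowledge, neither the exact rate of the estimator of
\cite{jlx} nor the least order of contraction that permits the rate $\delta^2/N$ has been identified.

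We prove three results.
\begin{itemize}
\item Theorem \ref{theo:crn} concerns the estimator of \cite{jlx} and contains their theorem. It dispenses
with compactness, (J2) and (J3), weakens (J1), and replaces (J4) by eventual contraction of a general
distance-like function, for instance $|x-y|^p$.
\item Theorem \ref{theo:sharp} gives a converse. For smooth maps, let $\kappa$ be the supremum of the $p$ for
which the $p^{th}$ moment of the Jacobian of the iterated map decays exponentially. The conclusion of
\cite{jlx} holds for all perturbations if and only if $\kappa>2$. For synchronizing maps with
$0<\kappa\le 2$, the worst-case exponent is exactly $\kappa$.
\item Theorem \ref{theo:split} passes this barrier. An estimator that splits the pair of chains, using the
same maps, squares the factor $h_l^\beta$ of Theorem \ref{theo:crn}. Proposition \ref{prop:minimax} shows that
the resulting exponent is optimal in general, and that it can be out of reach of every coupling of the two chains.
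\end{itemize}
For smooth synchronizing maps, the bounds on $N\times\mathrm{MSE}$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0<\kappa\le1$ & $1<\kappa\le2$ & $\kappa>2$\\
\midrule
\cite[Theorem 3.1]{jlx} & not covered & not covered & $\delta^2$, if (J3) and (J4) hold\\
same estimator, Theorem \ref{theo:sharp} & $\delta^p$, $p<\kappa$ & $\delta^p$, $p<\kappa$ & $\delta^2$\\
splitting, Theorem \ref{theo:split} & $\delta^{2p}$, $p<\kappa$ & $\delta^2$ & $\delta^2$\\
\bottomrule
\end{tabular}
\end{center}

Several ingredients come from earlier work. The martingale decomposition through the Poisson equation is
also the method of \cite{jlx}. The role of $\kappa$ in the separation of nearby trajectories was established
for non-degenerate stochastic flows in \cite{baxendale}, and related power laws are familiar in physics
\cite{pikovsky}. Deducing contraction in a H\"older metric from local contraction and proximality goes back to
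\cite{lepage}; see also \cite{gelfert}. Following each one-step discrepancy with a separate pair of coupled
chains is used for sensitivities and Poisson equations in \cite{douc,heidergott,wang}, and is combined with
conditioning on the accept/reject step in \cite{arya}. Splitting goes back to \cite{kahn}. It has been driven
by the growth of a tangent vector in \cite{tailleur}, to sample atypical trajectories, and used in ML
estimation of digital options in \cite{gileshaji}.

Section \ref{sec:methods} defines the two estimators. Section \ref{sec:theory} states the results and checks
the assumptions for two MCMC algorithms. Section \ref{sec:examples} contains two analytic examples and
Section \ref{sec:summary} concludes. The proofs are in Appendices \ref{app:var}--\ref{app:verify}.

\section{Methodology}\label{sec:methods}

\subsection{Notations}

The bounded measurable real functions on a measurable space $(\sX,\mathcal{X})$ form $\mathscr{B}_b(\sX)$,
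with supremum norm $\|\varphi\|$. For a measure $\mu$ and a Markov kernel $K$ we put
$\mu(\varphi)=\int\varphi\,d\mu$ and $K(\varphi)(x)=\int\varphi(y)K(x,dy)$. On Euclidean and Hilbert spaces,
$|\cdot|$ is the usual norm and $\|\varphi\|_{\mathrm{Lip}}$ the Lipschitz constant. For a matrix,
$\|\cdot\|$ is the operator norm.

A \emph{quasi-metric} is a symmetric measurable $D:\sX^2\to[0,\infty)$ that vanishes exactly on the diagonal and
satisfies $D(x,z)\le c_D[D(x,y)+D(y,z)]$ for some $c_D\ge1$. Every positive power of a measurable metric is
one. We put
$$
\|\varphi\|_D=\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{D(x,y)}.
$$
The letters $c,C$ denote positive finite constants whose values may change between occurrences.

\subsection{Set-Up}

Let $U$ be a random variable with values in a measurable space $\mathsf{U}$. For $l\ge0$ let
$\xi_l:\sX\times\mathsf{U}\to\sX$ be measurable, let $K_l(x,\cdot)$ be the law of $\xi_l(x,U)$, and suppose that
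$\pi_lK_l=\pi_l$. Given i.i.d.\ copies $(U_n)_{n\geq1}$ of $U$, set $\xi_l^0(x)=x$ and
$\xi_l^n(x)=\xi_l(\xi_l^{n-1}(x),U_n)$. Level $l$ has a parameter $h_l\in(0,1)$ and an initial state $X_0$,
deterministic or independent of $(U_n)$. We fix $l\ge1$ and write
$$
X_n=\xi_l^n(X_0),\qquad Y_n=\xi_{l-1}^n(X_0).
$$

\subsection{Approach}

\subsubsection{Common Random Numbers}

The estimator of \cite{jlx} is
$$
\widehat\Delta_l=\frac1{N_l}\sum_{n=1}^{N_l}[\varphi(X_n)-\varphi(Y_n)].
$$
Without contraction in mean square, its variance can be dominated by rare excursions during which the two
chains move far apart. The next estimator samples those excursions more often.

\subsubsection{Splitting}\label{sec:split}

Write $U=(U',U'')$. We suppose that, given $U'$, each of the pairs
\begin{equation}\label{eq:pairs}
\big(\xi_{l-1}(x,U),\xi_{l-1}(y,U)\big),\qquad\big(\xi_l(x,U),\xi_{l-1}(x,U)\big)
\end{equation}
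takes at most four values $z_i\in\sX^2$, with probabilities $p_i$ that can be computed. The choice $U'=U$ is always
available. There is then a single value, and the kernels are used only by evaluating the maps. For
Metropolis-Hastings we shall take $U'$ to be the proposal noise and $U''$ the uniform variable of the
acceptance step.

For $z\in\sX^2$ off the diagonal, grow a random tree $\mathcal{T}(z)$ of particles in $\sX^2$, with root at $z$.
Each particle, at $(x,y)$ say, acts independently of the others. It draws a copy of $U'$ and computes the
$(z_i,p_i)$ of the first pair in \eqref{eq:pairs}. For each $i$ it then has
$$
\Big\lfloor\frac{p_iD(z_i)}{D(x,y)}+\Upsilon_i\Big\rfloor
$$
children at $z_i$, where the $\Upsilon_i$ are independent and uniform on $[0,1)$. No child lies on the
diagonal. Put
$$
T(z)=\sum_{(x,y)\in\mathcal{T}(z)}\frac{\varphi(x)-\varphi(y)}{D(x,y)},
$$
where particles are counted with multiplicity, and put $T=0$ on the diagonal.

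Now run the chain $(X_n)$ alone. For each $n$ draw a fresh $U'$, compute the $(z_i,p_i)$ of the second pair in
\eqref{eq:pairs} at $x=X_n$, and grow independent trees from the $z_i$. The splitting estimator is
$$
\widetilde\Delta_l=\frac1{N_l}\sum_{n=1}^{N_l}W_n,\qquad W_n=\sum_ip_iD(z_i)T(z_i).
$$

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

Fix a quasi-metric $D$, a measurable $V:\sX\to[1,\infty)$, and constants $C<\infty$, $\tau\in(0,1)$, $\beta>0$,
none of which depends on $l$.

\begin{hypA}\label{a:mc}
We have $\pi_l(V)<\infty$ and $\sup_{n\ge0}\bbE[V(X_n)^2]\le C$. For all $N\ge1$ and measurable $f$ with $|f|\le V$,
$$
\bbE\Big[\Big(\frac1N\sum_{n=1}^Nf(X_n)-\pi_l(f)\Big)^2\Big]\le\frac CN.
$$
\end{hypA}
\begin{hypA}\label{a:contr}
For all $n\ge0$ and $x,y\in\sX$, $\ \bbE[D(\xi_{l-1}^n(x),\xi_{l-1}^n(y))]\le C\tau^nD(x,y)$.
\end{hypA}
\begin{hypA}\label{a:close}
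For all $x\in\sX$, $\ \bbE[D(\xi_l(x,U),\xi_{l-1}(x,U))]\le Ch_l^\beta V(x)^2$.
\end{hypA}
\begin{hypA}\label{a:split}
For all $x,y\in\sX$,
\begin{align*}
\bbE\Big[\bbE[D(\xi_{l-1}(x,U),\xi_{l-1}(y,U))\,|\,U']^2\Big]^{1/2}&\le CD(x,y),\\
\bbE\Big[\bbE[D(\xi_l(x,U),\xi_{l-1}(x,U))\,|\,U']^2\Big]^{1/2}&\le Ch_l^\beta V(x).
\end{align*}
\end{hypA}

Assumption (A\ref{a:mc}) asks that the chain at a single level have the usual Monte Carlo rate. Its last
part holds if
$$
\sum_{n\ge0}\sup_{|f|\le V}|K_l^n(f)(x)-\pi_l(f)|\le\overline V(x),\qquad\sup_n\bbE[\overline V(X_n)^2]\le C.
$$
Indeed, expanding the square and conditioning on the earlier time bounds the MSE by
$2N^{-2}\sum_{n\le N}\bbE[\overline V(X_n)^2]$. This covers (J1), with $V=1$, and also geometric or summable
polynomial ergodicity with suitable moments. Alternatively, suppose that $K_l$ is reversible with right spectral
gap at least $c$, that $\pi_l(V^2)\le C$, and that the law of $X_0$ is at most $C\pi_l$. The spectral theorem
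bounds the stationary MSE by $2\pi_l(f^2)/(cN)$, and (A\ref{a:mc}) follows.

Assumption (A\ref{a:contr}) holds with $D=|x-y|^p$ and $p$ small for Lipschitz maps that contract on average
in the sense of \cite{diaconis}. Assumption (A\ref{a:split}) is used only for $\widetilde\Delta_l$. It concerns
a single step and its constant may be large, so it imposes no contraction.

\subsection{Main Results}

The constants in Theorems \ref{theo:crn} and \ref{theo:split} depend only on $c_D$ and on the constants in the
assumptions. Both theorems are proved in Appendix \ref{app:var}.

\begin{theorem}\label{theo:crn}
Assume (A\ref{a:mc}--\ref{a:close}). For all $N_l\ge1$ and $\varphi\in\mathscr{B}_b(\sX)$,
$$
\bbE[(\widehat\Delta_l-\Delta_l)^2]\le\frac{C\|\varphi\|_{\sqrt D}^2\,h_l^\beta}{N_l}.
$$
\end{theorem}

\begin{rem}
With $D=|x-y|^2$ and $V=1$ we obtain \cite[Theorem 3.1]{jlx} from (J1), (J4) and (J5) alone. (In \cite{jlx},
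(J4) is not imposed on $\xi_0$. This affects only $l=1$, where the bound is immediate from (J1).) The removal of
(J3) matters for the rate. That assumption forces $|\Delta_l|\le C\delta^2$, whereas a perturbation of size
$\delta$ usually moves expectations by order $\delta$.
\end{rem}

For the converse we fix the coarse map $\xi=\xi_{l-1}$, with kernel $K$, and let the fine map vary.

\begin{hypB}\label{b:smooth}
$\sX\subset\mathbb{R}^d$ is compact and convex with non-empty interior. Each $\xi(\cdot,u)$ is $C^1$, and for some
$C_\xi\ge2$ not depending on $u$, its derivative is bounded by $C_\xi$ and is $C_\xi$-Lipschitz. The kernel $K$ has a
continuous Lebesgue density with $0<\underline k\le k(x,y)\le\overline k$ on $\sX^2$.
\end{hypB}

Let $J_n(x)$ be the Jacobian matrix of $\xi^n$ at $x$. The sequence $\sup_x\bbE\|J_n(x)\|^p$ is
submultiplicative, so we may define
$$
\Lambda(p)=\lim_{n\to\infty}\frac1n\log\sup_x\bbE\|J_n(x)\|^p,\qquad
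\kappa=\sup\big(\{0\}\cup\{p>0:\Lambda(p)<0\}\big).
$$
Jensen's inequality and the bound $\Lambda(p+t)\le\Lambda(p)+t\log C_\xi$ show that, for $p>0$,
\begin{equation}\label{eq:kappa}
\Lambda(p)<0\quad\Longleftrightarrow\quad p<\kappa.
\end{equation}
We call $\xi$ \emph{proximal} if for all $x,y\in\sX$ and $\epsilon>0$ there is an $n$ with
$\bbP(|\xi^n(x)-\xi^n(y)|<\epsilon)>0$. We call it \emph{synchronizing} if in addition $\kappa>0$.

Fix $C_0<\infty$ and $\rho_0<1$ such that $K^n(x,\cdot)$ is within $C_0\rho_0^n$ of its invariant law in total
variation, for all $x$ and $n$. A \emph{$\delta$-perturbation} is a map $\xi_l$ whose kernel has the same property
and which satisfies $\sup_x\bbE|\xi_l(x,U)-\xi(x,U)|^2\le\delta^2$. Here $U$ may have extra coordinates that
$\xi$ ignores. Define
$$
\mathcal{R}(\delta)=\sup N_l\,\bbE[(\widehat\Delta_l-\Delta_l)^2],
$$
the supremum being over $\delta$-perturbations, $N_l\ge1$, starting points, and $\varphi$ with
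$\|\varphi\|\vee\|\varphi\|_{\mathrm{Lip}}\le1$.

\begin{theorem}\label{theo:sharp}
Assume (B\ref{b:smooth}). As $\delta\to0$:
\begin{enumerate}
\item $\mathcal{R}(\delta)=\mathcal{O}(\delta^2)$ if and only if $\kappa>2$.
\item Let $0<\kappa\le2$ and let $\xi$ be proximal, which is automatic if $\kappa>1$. Then
$\mathcal{R}(\delta)=\mathcal{O}(\delta^p)$ for every $p<\kappa$ and for no $p>\kappa$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sharp}. The perturbations used in the lower bounds have $K_l=K$ and
$|\xi_l-\xi|\le\delta$, so they satisfy every assumption of \cite{jlx} other than (J4). When $0<\kappa<2$, the
lower bound holds already for the limit $N_l\to\infty$. The maps need not be invertible, and no irreducibility
of the Jacobians is assumed. Thus (J4) can be weakened a great deal if a smaller exponent is acceptable. For the
full rate, it can only be replaced by the same condition on an iterate.

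Splitting removes this restriction.

\begin{theorem}\label{theo:split}
Assume (A\ref{a:mc}), (A\ref{a:contr}) and (A\ref{a:split}). For all $N_l\ge1$ and
$\varphi\in\mathscr{B}_b(\sX)$,
$$
\bbE[(\widetilde\Delta_l-\Delta_l)^2]\le\frac{C\|\varphi\|_D^2\,h_l^{2\beta}}{N_l},
$$
and the expected total number of particles is at most $CN_l$.
\end{theorem}

\begin{rem}\label{rem:mean}
Take $D=|x-y|$, $V=1$ and $U'=U$. The bound $C\delta^2/N_l$ then holds under (J1) and (J5), with (J4) replaced by
$$
\bbE|\xi_{l-1}^n(x)-\xi_{l-1}^n(y)|\le C\tau^n|x-y|,\qquad\bbE|\xi_{l-1}(x,U)-\xi_{l-1}(y,U)|^2\le C|x-y|^2.
$$
For a synchronizing map satisfying (B\ref{b:smooth}), take $D=|x-y|^p$ with $p\le1$ and $p<\kappa$. Lemma
\ref{lem:global} gives (A\ref{a:contr}), and (A\ref{a:split}) holds with $h_l^\beta=\delta^p$ by Jensen's
inequality. This is the last row of the table in the introduction.
\end{rem}

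\begin{rem}
Let $h_l=2^{-l-1}$. Suppose that a step at level $l$ costs $\mathcal{O}(h_l^{-\zeta})$, that
$|[\pi_l-\pi](\varphi)|\le Ch_l^{\zeta/2}$, and that each term of \eqref{eq:ml} has MSE at most $Ch_l^s/N_l$ with
$s>\zeta>0$. Take $N_l=\lceil\epsilon^{-2}h_l^{(s+\zeta)/2}\rceil$ and $h_L^{\zeta/2}$ of order $\epsilon$. By
Minkowski's inequality the total MSE is $\mathcal{O}(\epsilon^2)$, at expected cost $\mathcal{O}(\epsilon^{-2})$.
The condition $s>\zeta$ reads $\beta>\zeta$ in Theorem \ref{theo:crn} and $2\beta>\zeta$ in Theorem \ref{theo:split}.
\end{rem}

\subsection{Verifying the Assumptions}

The first algorithm is the deterministic scan Gibbs sampler on $\sX=[-1,1]^d$. Each coordinate is updated by
applying its conditional quantile function to an independent uniform variable.

\begin{hypB}\label{b:gibbs}
The Lebesgue densities satisfy $c\le\pi_l\le C$, $\|\pi_l\|_{\mathrm{Lip}}\le C$ and
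$\|\pi_l-\pi_{l-1}\|\le Ch_l^\beta$. Each conditional quantile is non-decreasing in the other coordinates.
\end{hypB}

The monotonicity holds for smooth targets with $\partial_i\partial_j\log\pi_l\ge0$ for $i\ne j$, that is, for
attractive targets. The three bounds are the first three conditions imposed on the Gibbs sampler in \cite{jlx}.
The weak dependence condition imposed there is not needed.

The second algorithm is the preconditioned Crank-Nicolson algorithm, coupled as proposed in \cite{jlx}. Let $\nu$ be
a centred Gaussian measure on a separable Hilbert space $\sX$, let $\pi_l(dx)\propto e^{-\Phi_l(x)}\nu(dx)$, and let
$\varrho\in[0,1)$. With $U'\sim\nu$ and $U''$ an independent uniform variable, propose
$\psi=\varrho x+\sqrt{1-\varrho^2}\,U'$. Set $\xi_l(x,U)=\psi$ if
$U''<a_l(x,U'):=1\wedge e^{\Phi_l(x)-\Phi_l(\psi)}$, and $\xi_l(x,U)=x$ otherwise.

\begin{hypB}\label{b:pcn}
$X_0\sim\nu$, $\ \|\Phi_l\|\vee\|\Phi_l\|_{\mathrm{Lip}}\le C$ and $\|\Phi_l-\Phi_{l-1}\|\le Ch_l^\beta$.
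\end{hypB}

\begin{prop}\label{prop:verify}
Consider the first algorithm under (B\ref{b:gibbs}), or the second under (B\ref{b:pcn}). Then
(A\ref{a:mc}--\ref{a:split}) hold for a quasi-metric with
$\|\varphi\|_D\vee\|\varphi\|_{\sqrt D}\le C(\|\varphi\|\vee\|\varphi\|_{\mathrm{Lip}})$. For bounded Lipschitz
$\varphi$, the MSE of $\widehat\Delta_l$ is therefore $\mathcal{O}(h_l^\beta/N_l)$ and that of
$\widetilde\Delta_l$ is $\mathcal{O}(h_l^{2\beta}/N_l)$.
\end{prop}

\noindent This is proved in Appendix \ref{app:verify}. In particular, the method of \cite{jlx} does work for an
algorithm with rejection, in infinite dimension and with a step size that does not depend on $l$. Importance
sampling also attains $h_l^{2\beta}$ in these two examples if the target densities can be evaluated. Remark
\ref{rem:mean} requires no densities.

\section{Examples}\label{sec:examples}

Both propositions of this section are proved in Appendix \ref{app:verify}.

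\subsection{A Bimodal Gibbs Sampler}

The range $1<\kappa<2$ occurs for simple targets.

\begin{prop}\label{prop:bimodal}
The quantile Gibbs sampler for the density proportional to $\exp\{-(x_1^2+x_2^2-4x_1x_2)/(2\sigma^2)\}$ on
$[-1,1]^2$ satisfies (B\ref{b:smooth}). It has $\kappa>1$ for every $\sigma>0$, and $\kappa\to1$ as $\sigma\to0$.
\end{prop}

For small $\sigma$, the worst-case exponent of $\widehat\Delta_l$ is therefore close to $1$, while
$\widetilde\Delta_l$ attains the exponent $2$. The constants depend on $\sigma$.

\subsection{A Lower Bound for All Algorithms}

Fix $\kappa>0$ and put $\vartheta=2^{-\kappa}$ and $\delta=2^{-j}$ for an integer $j\ge1$. Let $\sX=[0,1]$, let
$U$ be uniform on $[0,1]^2$, and let $A\subset[0,1]$ be a Borel set. Take $\varphi(x)=x$ and
$$
\xi_{l-1}(x,u)=\bbI_{\{u_1<\vartheta\}}(2x\wedge1),\qquad
\xi_l(x,u)=\xi_{l-1}(x,u)+\delta\,\bbI_{\{u_1\ge\vartheta,\,u_2\in A\}}.
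$$
Both chains are uniformly ergodic at rate $\vartheta$, and $\vartheta2^p<1$ for $p<\kappa$. For such $p$,
(A\ref{a:mc}--\ref{a:split}) hold with $D=|x-y|^p$, $V=1$, $U'=U$ and $h_l^\beta=\delta^p$, uniformly in $\delta$
and $A$. Theorem \ref{theo:split} gives an MSE of at most $C\delta^{2p}/N_l$ if also $p\le1$.

\begin{prop}\label{prop:minimax}
In this example:
\begin{enumerate}
\item Consider a randomized algorithm that accesses $A$ only by evaluating the maps, at adaptively chosen
arguments. Suppose that for every $A$ it makes at most $N\in\mathbb{N}$ evaluations on average. Then for some $A$
its MSE for $\Delta_l$ is at least $\delta^{2\wedge2\kappa}/(16N)$.
\item Let $A=[0,1]$. Under every coupling of a $K_l$-chain and a $K_{l-1}$-chain started at $0$, the difference of
the two averages over $N$ steps satisfies $\lim_NN\times\mathrm{MSE}\ge(1-\vartheta)\delta^\kappa/4$.
\end{enumerate}
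\end{prop}

Taking $p<\kappa<1$ in the first part shows that the first moment in Remark \ref{rem:mean} cannot be lowered to any
order $p<1$, whichever estimator is used.

\section{Summary}\label{sec:summary}

For smooth synchronizing maps, the estimator of \cite{jlx} has worst-case variance exponent $2\wedge\kappa$.
Splitting raises this to $2\wedge2\kappa$, so the order of contraction needed for the full rate falls from two to
one. The upper bounds extend to non-compact spaces and apply to an algorithm with rejection. The lower bounds are
worst-case statements, and a particular perturbation or model may behave better. We have not determined
sub-polynomial factors at the critical exponent. When $\kappa=0$ we have shown only that the full rate fails.

\appendix

\section{Variance Results}\label{app:var}

In this appendix $K=K_{l-1}$ and $N=N_l$. For $\varphi\in\mathscr{B}_b(\sX)$ define
$$
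\Gamma(x,y)=\sum_{n\ge0}[K^n(\varphi)(x)-K^n(\varphi)(y)],\qquad f(x)=\bbE[\Gamma(\xi_l(x,U),\xi_{l-1}(x,U))].
$$
Thus $\Gamma$ is an increment of the solution of the Poisson equation at level $l-1$. We never use the solution at
level $l$, which is why (J3) is not needed.

\begin{lem}\label{lem:poisson}
Assume (A\ref{a:mc}) and (A\ref{a:contr}). Let either $a=1/2$ and (A\ref{a:close}) hold, or $a=1$ and
(A\ref{a:split}) hold. If $\|\varphi\|_{D^a}\le1$, then $|\Gamma|\le CD^a$, $|f|\le Ch_l^{a\beta}V$,
$\pi_l(f)=\Delta_l$, and
\begin{equation}\label{eq:poisson}
\varphi(x)-\varphi(y)=f(x)+\Gamma(x,y)-\bbE[\Gamma(\xi_l(x,U),\xi_{l-1}(y,U))].
\end{equation}
Consequently
\begin{equation}\label{eq:favg}
\bbE\Big[\Big(\frac1N\sum_{n=1}^Nf(X_n)-\Delta_l\Big)^2\Big]\le\frac{Ch_l^{2a\beta}}N.
\end{equation}
\end{lem}

\begin{proof}
By (A\ref{a:contr}) and Jensen's inequality,
\begin{equation}\label{eq:decay}
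|K^n(\varphi)(x)-K^n(\varphi)(y)|\le C\tau^{an}D(x,y)^a,
\end{equation}
so $|\Gamma|\le CD^a$. In both cases $\bbE[D(\xi_l(x,U),\xi_{l-1}(x,U))^a]\le Ch_l^{a\beta}V(x)$. Hence
$f=\sum_{n\ge0}[K_l-K]K^n(\varphi)$, and the absolute values of the terms sum to at most $Ch_l^{a\beta}V$.
Integrate term by term and use $\pi_lK_l=\pi_l$ to obtain
$$
\pi_l(f)=\pi_l(\varphi)-\lim_n\pi_lK^n(\varphi).
$$
The limit is $\pi_{l-1}(\varphi)$, because by \eqref{eq:decay} and bounded convergence
$$
\pi_lK^n(\varphi)-\pi_{l-1}(\varphi)=\iint[K^n(\varphi)(x)-K^n(\varphi)(y)]\pi_l(dx)\pi_{l-1}(dy)\to0.
$$
Term by term integration also gives
$\bbE[\Gamma(\xi_{l-1}(x,U),\xi_{l-1}(y,U))]=\Gamma(x,y)-\varphi(x)+\varphi(y)$. Adding $f(x)$ and using
$\Gamma(x,y)+\Gamma(y,z)=\Gamma(x,z)$ yields \eqref{eq:poisson}. Finally, \eqref{eq:favg} is (A\ref{a:mc}) applied to
$f/(Ch_l^{a\beta})$.
\end{proof}

\begin{lem}\label{lem:dist}
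Assume (A\ref{a:mc}--\ref{a:close}). Then $e_n:=\bbE[D(X_n,Y_n)]\le Ch_l^\beta$ for all $n\ge0$.
\end{lem}

\begin{proof}
Let $C_1$ be the constant in (A\ref{a:contr}), and choose $m$ with $c_DC_1\tau^m\le1/2$. Fix $n\ge0$ and
$1\le j\le m$. For $0\le i\le j$, let $X^{(i)}$ be obtained from $X_n$ by $i$ steps of $\xi_l$ followed by $j-i$ steps
of $\xi_{l-1}$, driven by $U_{n+1},\dots,U_{n+j}$. By (A\ref{a:contr}), (A\ref{a:close}) and (A\ref{a:mc}) in turn,
$$
\bbE[D(X^{(i)},X^{(i-1)})]\le Ch_l^\beta\,\bbE[V(X_{n+i-1})^2]\le Ch_l^\beta.
$$
Also $X^{(j)}=X_{n+j}$ and $\bbE[D(X^{(0)},Y_{n+j})]\le C_1\tau^je_n$. The quasi-triangle inequality gives
$$
e_{n+j}\le mc_D^{m+1}Ch_l^\beta+c_DC_1\tau^je_n.
$$
Since $e_0=0$, the case $n=0$ bounds $e_1,\dots,e_m$. The case $j=m$ reads $e_{n+m}\le Ch_l^\beta+e_n/2$, and the
claim follows by induction.
\end{proof}

\begin{lem}\label{lem:tree}
Assume (A\ref{a:contr}) and (A\ref{a:split}), and let $\|\varphi\|_D\le1$. For $z$ off the diagonal, the number of
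particles $|\mathcal{T}(z)|$ satisfies $\bbE[|\mathcal{T}(z)|^2]\le C$. Moreover $|T(z)|\le|\mathcal{T}(z)|$ and
$\bbE[T(z)]=\Gamma(z)/D(z)$.
\end{lem}

\begin{proof}
Let $\mathcal{G}_n$ be generation $n$ of the tree, and put $PF(x,y)=\bbE[F(\xi_{l-1}(x,U),\xi_{l-1}(y,U))]$.
If $|F|$ is bounded by a multiple of $D$, then so is $|PF|$, and both vanish on the diagonal. Since
$\bbE\lfloor t+\Upsilon\rfloor=t$, the sum of $F/D$ over the children of a particle at $v$ has mean $PF(v)/D(v)$.
By induction,
\begin{equation}\label{eq:many}
\bbE\Big[\sum_{v\in\mathcal{G}_n}\frac{F(v)}{D(v)}\Big]=\frac{P^nF(z)}{D(z)}.
\end{equation}
With $F=D$, (A\ref{a:contr}) gives $\bbE|\mathcal{T}(z)|\le C_2:=C_1/(1-\tau)$. The bound
$|T(z)|\le|\mathcal{T}(z)|$ is immediate. We may therefore sum \eqref{eq:many} over $n$ with
$F(x,y)=\varphi(x)-\varphi(y)$, which gives the formula for $\bbE[T(z)]$.

A particle at $v$ has $O_v\le4+\sum_ip_iD(z_i)/D(v)$ children, so $\bbE[O_v^2]\le C_3$ uniformly in $v$ by
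(A\ref{a:split}). Fix $t$, and consider the Doob martingale of $\sum_{n\le t}|\mathcal{G}_n|$ as the generations are
revealed. Given generations $0,\dots,n$, its next increment is a sum of independent centred variables, one for each
$v\in\mathcal{G}_n$. Before centring, the variable for $v$ is the sum over its children of the expected sizes of
their subtrees up to generation $t$, so it lies in $[0,C_2O_v]$. Hence
$$
\Var\Big(\sum_{n\le t}|\mathcal{G}_n|\Big)\le C_2^2C_3\sum_{n<t}\bbE|\mathcal{G}_n|\le C_2^3C_3.
$$
Letting $t\to\infty$ gives $\bbE[|\mathcal{T}(z)|^2]\le C_2^2+C_2^3C_3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:crn}]
We may suppose that $\|\varphi\|_{\sqrt D}\le1$. Put $H_n=\Gamma(X_n,Y_n)$ and
$\mathcal{F}_n=\sigma(X_0,U_1,\dots,U_n)$. Lemmata \ref{lem:poisson} and \ref{lem:dist} give
$\bbE[H_n^2]\le Ch_l^\beta$. Summing \eqref{eq:poisson} along the two chains gives
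$$
N(\widehat\Delta_l-\Delta_l)=\sum_{n=1}^N[f(X_n)-\Delta_l]
+\sum_{n=1}^N\big(H_{n+1}-\bbE[H_{n+1}|\mathcal{F}_n]\big)+H_1-H_{N+1}.
$$
The first sum has second moment at most $CNh_l^\beta$ by \eqref{eq:favg}. So has the second, because its terms are
orthogonal. The remainder has second moment at most $Ch_l^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:split}]
We may suppose that $\|\varphi\|_D\le1$. Given the chain $\mathbf{X}=(X_n)$, the $W_n$ are independent, and
$\bbE[W_n|\mathbf{X}]=f(X_n)$ by Lemma \ref{lem:tree}. Apply Minkowski's inequality given $\mathbf{X}$ and the
$(z_i,p_i)$, and then Lemma \ref{lem:tree} and (A\ref{a:split}):
$$
\bbE[W_n^2|\mathbf{X}]\le C\,\bbE\Big[\Big(\sum_ip_iD(z_i)\Big)^2\Big|\mathbf{X}\Big]\le Ch_l^{2\beta}V(X_n)^2.
$$
By (A\ref{a:mc}) and \eqref{eq:favg} with $a=1$,
$$
\bbE[(\widetilde\Delta_l-\Delta_l)^2]=\frac1{N^2}\sum_{n=1}^N\bbE[\Var(W_n|\mathbf{X})]
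+\bbE\Big[\Big(\frac1N\sum_{n=1}^Nf(X_n)-\Delta_l\Big)^2\Big]\le\frac{Ch_l^{2\beta}}N.
$$
There are at most $4N$ trees, each of expected size at most $C_2$.
\end{proof}

\section{The Exact Exponent}\label{app:sharp}

We assume (B\ref{b:smooth}) throughout. Constants may depend on $\xi$, $\sX$ and the exponents chosen, but not on
$\delta$, $n$ or $N$.

\subsection{Upper Bounds}

\begin{lem}\label{lem:global}
Let $0<p<\kappa$, and suppose that $\kappa>1$ or that $\xi$ is proximal. Then
$\bbE|\xi^n(x)-\xi^n(y)|^p\le C\tau^n|x-y|^p$ for some $\tau<1$. In particular, $\kappa>1$ implies proximality.
\end{lem}

\begin{proof}
For $p\ge1$, convexity gives $|\xi^n(x)-\xi^n(y)|^p\le|x-y|^p\int_0^1\|J_n(x+t(y-x))\|^pdt$, and \eqref{eq:kappa}
applies. If $p<1<\kappa$, use the case $p=1$ and Jensen's inequality.

Now let $p<\kappa\le1$. Choose $m$ with $\sup_x\bbE\|J_m(x)\|^p\le1/4$. Since $J_m$ has a deterministic Lipschitz
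constant, there is an $\epsilon>0$ such that
$$
\bbE|\xi^m(x)-\xi^m(y)|^p\le\tfrac12|x-y|^p\qquad\text{whenever }|x-y|\le\epsilon.
$$
Put $d_j=|\xi^{jm}(x)-\xi^{jm}(y)|$ and $\varsigma=\inf\{j\ge0:d_j>\epsilon\}$. For all $x,y$ and $j\ge0$,
induction and Markov's inequality give
\begin{equation}\label{eq:exit}
\bbE[d_j^p\,\bbI_{\{\varsigma\ge j\}}]\le2^{-j}d_0^p,\qquad\bbP(\varsigma=j)\le2^{-j}(d_0/\epsilon)^p.
\end{equation}
As $\sX$ is bounded, it follows that $\sup_j\bbE[d_j^p]\le Cd_0^p$. It also follows that $d_j\to0$ almost surely on
$\{\varsigma=\infty\}$, and that this event has probability at least $1/2$ if $d_0<\epsilon_1:=4^{-1/p}\epsilon$.

The function $(x,y)\mapsto\bbP(d_j<\epsilon_1\text{ for some }j)$ is lower semicontinuous. It is positive by
proximality, since the Lipschitz bound lets us round times up to multiples of $m$. It is thus bounded below on the
compact set $\sX^2$. By the strong Markov property $\bbP(d_j\to0)\ge c$ for all $(x,y)$, and by L\'evy's zero-one law
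this probability is $1$.

Hence $\bbE[d_j^p]\to0$ pointwise in $(x,y)$. These functions are equicontinuous, because $|\cdot|^p$ is a metric and
$\sup_j\bbE[d_j^p]\le Cd_0^p$. So $b_j:=\sup_{x,y}\bbE[d_j^p]\to0$. By \eqref{eq:exit} and the Markov property at
$\varsigma$,
$$
\bbE[d_j^p]\le\Big(2^{-j}+\epsilon^{-p}\sum_{i=0}^j2^{-i}b_{j-i}\Big)d_0^p.
$$
The bracket is at most $1/2$ for some $j$. Iterate this, and use the Lipschitz bound at intermediate times.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{theo:sharp}]
Let $0<p<\kappa$ and $p\le2$. Take $D=|x-y|^p$ and $V=1$. Uniform ergodicity gives (A\ref{a:mc}), and Lemma
\ref{lem:global} gives (A\ref{a:contr}). Jensen's inequality gives (A\ref{a:close}) with $h_l^\beta=\delta^p$. Also
$|\varphi(x)-\varphi(y)|\le2\wedge|x-y|\le2\sqrt{D(x,y)}$. Theorem \ref{theo:crn} yields
$\mathcal{R}(\delta)\le C\delta^p$.
\end{proof}

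\subsection{Lower Bounds}

Let $s,\delta\in(0,1]$. Append to $U$ three independent variables: a Bernoulli variable $I$ of mean $s$, a vector $Z$
uniform on the unit ball, and $\Upsilon$ uniform on $[0,1]$. With $y=\xi(x,U)$, set
\begin{equation}\label{eq:kick}
\xi_l(x,U)=\begin{cases}
y+\delta Z&\text{if }I=1,\ y+\delta Z\in\sX\text{ and }\Upsilon\le\underline k/k(x,y),\\
y&\text{otherwise.}
\end{cases}
\end{equation}
Restricted to the first case, the pair $(y,y')=(y,y+\delta Z)$ has a constant density on
$\{(y,y')\in\sX^2:|y-y'|\le\delta\}$. This is symmetric, so $K_l=K$. Thus \eqref{eq:kick} is a $\delta$-perturbation
with $\Delta_l=0$. Fix a starting point and put $\omega_n=\bbE|X_n-Y_n|^2$.

The first lemma shows that separation of the chains cannot cancel in the time average. Let
$G(x)=(x,|x|^2)\in\mathbb{R}^{d+1}$ and $\phi=G-K(G)$. The components of $\phi$ are bounded and Lipschitz, and do not
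depend on $s$ or $\delta$.

\begin{lem}\label{lem:nocancel}
For the perturbation \eqref{eq:kick} and all $N\ge1$,
$$
CN\mathcal{R}(\delta)\ge\bbE\Big|\sum_{n=1}^N[\phi(X_n)-\phi(Y_n)]\Big|^2
\ge c\sum_{n=2}^{N+1}\omega_n-C(\omega_1+\omega_{N+1}),
$$
with constants that do not depend on $s$.
\end{lem}

\begin{proof}
The first inequality is the definition of $\mathcal{R}$. Put $H_n=G(X_n)-G(Y_n)$. Both chains have kernel $K$, so the
sum equals $\sum_{n=1}^N(H_{n+1}-\bbE[H_{n+1}|\mathcal{F}_n])+H_1-H_{N+1}$. We have $\bbE|H_n|^2\le C\omega_n$. By
orthogonality it is therefore enough to prove
\begin{equation}\label{eq:varlow}
\sum_{i=1}^{d+1}\Var(G_i(X)-G_i(Y))\ge c\,\bbE|X-Y|^2
\end{equation}
for every random pair in $\sX^2$ such that $X$ has density at least $\underline k$, and to apply it given
$\mathcal{F}_n$.

Let $e=\bbE[X-Y]$ and $v=\bbE|X-Y-e|^2$. The first $d$ variances sum to $v$. Since $\sX$ is bounded,
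$$
|X|^2-|Y|^2=2(X-Y)\cdot X-|X-Y|^2=2e\cdot X-|e|^2+\mathcal{O}(|X-Y-e|).
$$
With the lower bound on the density, this gives $c|e|^2\le\Var(2e\cdot X)\le2\Var(|X|^2-|Y|^2)+Cv$. As
$\bbE|X-Y|^2=|e|^2+v$, \eqref{eq:varlow} follows.
\end{proof}

Suppose that $r>0$ and $r\ge\kappa$. By \eqref{eq:kappa} and submultiplicativity, $\sup_x\bbE\|J_{n+1}(x)\|^r\ge1$.
Conditioning on the first step bounds this supremum by $C_\xi^r\overline k\int_\sX\bbE\|J_n(y)\|^rdy$. Therefore
\begin{equation}\label{eq:Jlow}
\int_\sX\bbE\|J_n(y)\|^r\,dy\ge c\qquad\text{for all }n\ge0.
\end{equation}
Along a trajectory of $\xi$, we write $J_{i,j}$ for the product of the Jacobians of steps $i+1,\dots,j$, with $J_{j,j}$
the identity.

\begin{proof}[Proof of necessity in Theorem \ref{theo:sharp} 1]
Suppose that $\kappa\le2$ and that $\mathcal{R}(\delta)\le C\delta^2$ for small $\delta$. Use \eqref{eq:kick} with
$s=1$. The coordinate functions give $\bbE|\sum_{n\le N}(X_n-Y_n)|^2\le CN\delta^2$, and differencing in $N$ gives
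$\omega_N\le CN\delta^2$. Lemma \ref{lem:nocancel} then yields
\begin{equation}\label{eq:contra}
\sum_{n=2}^{N+1}\omega_n\le CN\delta^2.
\end{equation}
Now fix $n$ and let $\delta\to0$. Almost surely each $Y_i$, $i\ge1$, is interior and
$\Upsilon_i\ne\underline k/k(Y_{i-1},Y_i)$. As $k$ is continuous, induction gives
$$
\frac{X_n-Y_n}{\delta}\to\sum_{i=1}^nJ_{i,n}Z_i\,\bbI_{\{\Upsilon_i\le\underline k/k(Y_{i-1},Y_i)\}}\qquad\text{a.s.},
$$
with the Jacobians taken along $(Y_i)$. The $Z_i$ are i.i.d., centred, isotropic and independent of everything else on
the right. Given the inputs of $\xi$, each indicator has mean at least $\underline k/\overline k$. Each $Y_i$ has
density at least $\underline k$. By Fatou's lemma and \eqref{eq:Jlow} with $r=2$,
$$
\liminf_{\delta\to0}\delta^{-2}\omega_n\ge c\sum_{i=1}^n\bbE\|J_{i,n}\|^2\ge cn.
$$
This contradicts \eqref{eq:contra} for large $N$.
\end{proof}

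For the second part we need separations of nearly unit size, where linearization is no longer automatic. The next
lemma controls the nonlinear error by a random variable whose tail is almost as light as that of the Jacobian.

\begin{lem}\label{lem:sep}
Let $0<\kappa<p'<\infty$. There is an $a>0$ such that, for every large $n$, some $\delta_n\in(0,e^{-an}]$ satisfies
$$
Q_n:=\int_\sX\bbE\Big[\bbI_{\{y+\delta_nZ\in\sX\}}|\xi^n(y+\delta_nZ)-\xi^n(y)|^2\Big]dy\ge\frac{c\,\delta_n^{p'}}n.
$$
Here $Z$ is uniform on the unit ball and independent of $\xi^n$.
\end{lem}

\begin{proof}
Choose $\eta>0$ with $\kappa+6\eta<p'$. Then choose $0<q<\kappa<r$ with $r+6\eta<p'$ and $q(1+\eta)>r$. Let $y$ be
uniform on $\sX$ and independent of the inputs, and take the $J_{i,j}$ along the trajectory from $y$. By
\eqref{eq:kappa}, there is a $\theta<1$ with
\begin{equation}\label{eq:Jq}
\bbE[\|J_{i,j}\|^q\,|\,y,U_1,\dots,U_i]\le C\theta^{j-i}.
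\end{equation}

\noindent\textbf{Step 1: a large Jacobian.} Choose $a>0$ with $e^{a(r-q)}\theta<1$. By \eqref{eq:Jq}, the event
$\{\|J_{0,n}\|<e^{an}\}$ contributes $o(1)$ to $\bbE\|J_{0,n}\|^r$, which is at least $c$ by \eqref{eq:Jlow}. The range
$[e^{an},C_\xi^n]$ is covered by $\mathcal{O}(n)$ intervals $[M,2M)$ with $M\ge e^{an}$. For large $n$, one of them has
\begin{equation}\label{eq:tail}
\bbP(\|J_{0,n}\|\ge M)\ge cM^{-r}/n.
\end{equation}

\noindent\textbf{Step 2: a majorant.} For $\epsilon>0$ define $S_0=1$ and
$$
S_j=\|J_{0,j}\|+\epsilon\sum_{i=0}^{j-1}\|J_{i+1,j}\|S_i,\qquad S=\sum_{j\ge0}S_j.
$$
The functional $[F]=(\bbE|F|^q)^{1/(q\vee1)}$ is subadditive. Each $S_i$ is a bounded function of
$(y,U_1,\dots,U_i)$. With $\theta_1=\theta^{1/(q\vee1)}$, \eqref{eq:Jq} gives
$$
[S_j]\le C\theta_1^j+C\epsilon^{q\wedge1}\sum_{i<j}\theta_1^{j-i-1}[S_i].
$$
Hence $\sum_{j\le t}[S_j]\le C+C\epsilon^{q\wedge1}\sum_{j\le t}[S_j]$ for every $t$, with $C$ free of $\epsilon$. Fix
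$\epsilon$ so that $C\epsilon^{q\wedge1}\le1/2$. Then $\bbE[S^q]<\infty$, and since $M\ge e^{an}$,
$$
\bbP(S>M^{1+\eta})\le CM^{-q(1+\eta)}=o(M^{-r}/n).
$$
By \eqref{eq:tail}, the event $\mathcal{E}=\{\|J_{0,n}\|\ge M,\ S\le M^{1+\eta}\}$ has probability at least $cM^{-r}/n$
for large $n$.

\noindent\textbf{Step 3: linearization.} Put $\delta=\delta_n=M^{-1-3\eta}$. Suppose that $\mathcal{E}$ occurs and that
$y+\delta Z\in\sX$, and let $v_j=\xi^j(y+\delta Z)-\xi^j(y)$. Taylor's formula on the convex set $\sX$ gives
$$
|v_j-J_{0,j}v_0|\le C_\xi\sum_{i<j}\|J_{i+1,j}\|\,|v_i|^2.
$$
For large $n$ we have $C_\xi\delta S\le C_\xi M^{-2\eta}\le\epsilon$. Since $|v_0|\le\delta$, induction gives
$|v_j|\le\delta S_j$ for all $j$. Substituting this back,
$$
|v_n-\delta J_{0,n}Z|\le C_\xi\delta^2S\sum_{i<n}\|J_{i+1,n}\|S_i\le\frac{C_\xi}\epsilon\delta^2S^2\le CM^{-4\eta}.
$$

\noindent\textbf{Step 4: the direction.} Let $B$ be a fixed ball contained in $\sX$. By convexity, the set
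$\{z:|z|\le1,\ y+\delta z\in\sX\}$ contains $(B-y)/(1\vee\mathrm{diam}\,\sX)$, a ball whose radius $r_1$ does not depend
on $y$ or $\delta$. If $w$ is a leading unit right singular vector of $J_{0,n}$, then
$|J_{0,n}z|\ge\|J_{0,n}\|\,|w\cdot z|$. Moreover $|w\cdot z|\ge r_1/2$ on at least a fixed fraction of any ball of radius
$r_1$. So, given $y$ and the inputs, on $\mathcal{E}$ there is probability at least $c$ that $y+\delta Z\in\sX$ and
$$
|v_n|\ge\tfrac12r_1M^{-3\eta}-CM^{-4\eta}\ge cM^{-3\eta}.
$$
Therefore $Q_n\ge cM^{-r-6\eta}/n\ge c\delta_n^{p'}/n$, because $\delta_n\le1/M$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{theo:sharp} 2]
Let $\kappa<p'<p$. Use \eqref{eq:kick} with $s=1/(n+1)$ and with $\delta=\delta_n$ from Lemma \ref{lem:sep}. Fix
$t\ge0$. Let $y=\xi(X_t,U_{t+1})$, and let $\Psi$ be the composition of the maps $\xi(\cdot,U_i)$ for
$i=t+2,\dots,t+n+1$. Let $\mathcal{A}$ be the event that $y+\delta Z_{t+1}\in\sX$ and
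$\Upsilon_{t+1}\le\underline k/k(X_t,y)$.

The variables $I_{t+1},\dots,I_{t+n+1}$ are independent of $(y,\Psi,Z_{t+1},\mathcal{A},Y_{t+n+1})$. If they all vanish,
then $X_{t+n+1}=\Psi(y)$. If only the first equals $1$ and $\mathcal{A}$ occurs, then
$X_{t+n+1}=\Psi(y+\delta Z_{t+1})$. Each of these two patterns of the $I_i$ has probability at least $s/4$. Hence
\begin{align*}
\omega_{t+n+1}&\ge\frac s4\,\bbE\Big[\bbI_{\mathcal{A}}\big(|\Psi(y)-Y_{t+n+1}|^2
+|\Psi(y+\delta Z_{t+1})-Y_{t+n+1}|^2\big)\Big]\\
&\ge\frac s8\,\bbE\big[\bbI_{\mathcal{A}}|\Psi(y+\delta Z_{t+1})-\Psi(y)|^2\big]=\frac{s\underline k}8Q_n.
\end{align*}
The equality holds because the density $k(X_t,y)$ of $y$ cancels against the probability of the condition on
$\Upsilon_{t+1}$. This is true for all $t$, and $(\omega_t)$ is bounded. Dividing by $N$ in Lemma \ref{lem:nocancel} and
letting $N\to\infty$ gives $\mathcal{R}(\delta_n)\ge c\delta_n^{p'}/n^2$. Therefore
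$\delta_n^{-p}\mathcal{R}(\delta_n)\ge ce^{a(p-p')n}/n^2\to\infty$.
\end{proof}

\section{Verifying the Assumptions}\label{app:verify}

\begin{proof}[Proof of Proposition \ref{prop:verify} for the Gibbs sampler]
Take $D(x,y)=\sum_i|x_i-y_i|$, $V=1$ and $U'=U$. The bound on the seminorms of $\varphi$ holds because $\sX$ is bounded.
By (B\ref{b:gibbs}), the conditional densities are bounded above and below and are Lipschitz, uniformly in $l$. They
change by $\mathcal{O}(h_l^\beta)$ between levels. The transition density is a product of $d$ of them, so it is bounded
below and is Lipschitz in the starting point.

\noindent\textbf{(A\ref{a:mc}).} The lower bound gives uniform ergodicity, at a rate $\rho<1$ free of $l$.

\noindent\textbf{(A\ref{a:close}--\ref{a:split}).} If two distribution functions on $[-1,1]$ have densities at least $c$,
their inverses differ by at most $1/c$ times their uniform distance. Each coordinate update is therefore uniformly
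Lipschitz, and changes by $\mathcal{O}(h_l^\beta)$ between levels. Composing $d$ updates gives, for every $u$,
$$
D(\xi_{l-1}(x,u),\xi_{l-1}(y,u))\le CD(x,y),\qquad D(\xi_l(x,u),\xi_{l-1}(x,u))\le Ch_l^\beta.
$$

\noindent\textbf{(A\ref{a:contr}).} Let $g(x)=\sum_ix_i$, and let $x\vee y$ and $x\wedge y$ be the coordinatewise maximum
and minimum. The maps preserve the coordinatewise order, so
\begin{align*}
\bbE[D(\xi_{l-1}^n(x),\xi_{l-1}^n(y))]&\le K_{l-1}^n(g)(x\vee y)-K_{l-1}^n(g)(x\wedge y)\\
&\le C\rho^{n-1}\|K_{l-1}(x\vee y,\cdot)-K_{l-1}(x\wedge y,\cdot)\|_{\mathrm{tv}}\le C\rho^{n-1}D(x,y)
\end{align*}
for $n\ge1$. The second inequality uses that $K_{l-1}^{n-1}(g)$ has oscillation at most $C\rho^{n-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:verify} for the Crank-Nicolson algorithm]
The contraction argument is of the weak Harris type used for this algorithm in \cite{hairer}. By (B\ref{b:pcn}), there
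are $a_0>0$ and $C_4<\infty$ with
$$
a_l\ge a_0,\qquad|a_l(x,U')-a_l(y,U')|\le C_4|x-y|,\qquad|a_l-a_{l-1}|\le Ch_l^\beta.
$$
Put $\lambda=1-a_0(1-\varrho)$, and choose $\epsilon>0$ with $\tau_0:=\lambda+C_4\epsilon<1$. For a $\gamma>0$ chosen
below, let
$$
d_\epsilon(x,y)=1\wedge\frac{|x-y|}\epsilon,\qquad D(x,y)=d_\epsilon(x,y)(1+\gamma|x|+\gamma|y|),\qquad V(x)=1+|x|.
$$
Moving one argument by less than $\epsilon$ changes the weight in $D$ by a factor of at most $1+\gamma\epsilon$. By
considering whether $|x-y|$ and $|y-z|$ are less than $\epsilon$, one finds that $D$ is a quasi-metric with
$c_D=1+\gamma\epsilon$. The bound on the seminorms follows from $d_\epsilon\le D\wedge\sqrt D$.

\noindent\textbf{(A\ref{a:mc}).} The proposal kernel $Q$ is the Mehler kernel, which is $\nu$-reversible with spectral gap
$1-\varrho$. Up to the normalizing constant of $\pi_l$, which is bounded above and below, the Dirichlet form of $K_l$ is
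$$
\frac12\iint(e^{-\Phi_l(x)}\wedge e^{-\Phi_l(y)})(f(x)-f(y))^2\,\nu(dx)Q(x,dy)\ge c\Var_\nu(f)\ge c\Var_{\pi_l}(f).
$$
Also $\nu\le C\pi_l$ and $\pi_l(V^2)\le C$. The spectral criterion stated after the assumptions applies.

\noindent\textbf{(A\ref{a:close}--\ref{a:split}).} Let $(x',y')$ result from one step of $\xi_{l-1}$ applied to $(x,y)$.
Given $U'$, both accept with probability at least $a_0$, and then the distance is multiplied by $\varrho$. Exactly one
accepts with probability at most $C_4|x-y|$. So $\bbE[d_\epsilon(x',y')|U']$ is at most $\tau_0d_\epsilon(x,y)$ if
$|x-y|<\epsilon$, and at most $1=d_\epsilon(x,y)$ otherwise. Since $|x'|\le|x|+|U'|$ and $|y'|\le|y|+|U'|$,
\begin{equation}\label{eq:pcn}
\bbE[D(x',y')|U']\le(1+2\gamma|U'|)D(x,y)\times\begin{cases}\tau_0&\text{if }|x-y|<\epsilon,\\1&\text{otherwise.}\end{cases}
\end{equation}
From a common point $x$, the two levels disagree with conditional probability $|a_l-a_{l-1}|$. Hence
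$$
\bbE[D(\xi_l(x,U),\xi_{l-1}(x,U))|U']\le Ch_l^\beta(1+2\gamma|x|+\gamma|U'|).
$$
As $\bbE|U'|^2<\infty$, these bounds give (A\ref{a:split}), and hence (A\ref{a:close}).

\noindent\textbf{(A\ref{a:contr}).} We have $\bbE|x'|\le\lambda|x|+\bbE|U'|$. Let $(x_m,y_m)$ be the pair after $m\ge1$
steps, and put $S=|x|+|y|$ and $b=1+2\bbE|U'|/(1-\lambda)$. Then $\bbE[|x_m|+|y_m|]\le\lambda S+b$. Set
$R=2b/(1-\lambda)$ and choose $m$ with $\varrho^mR\le\epsilon/2$. Then choose $\gamma$ so that
$$
\gamma b\le a_0^m/4,\qquad\tau_0(1+2\gamma\bbE|U'|)^m<1.
$$
We bound $\bbE[D(x_m,y_m)]/D(x,y)$ by a constant less than $1$ in each of three cases.
\begin{itemize}
\item If $|x-y|<\epsilon$, iterate \eqref{eq:pcn}.
\item If $|x-y|\ge\epsilon$ and $S>R$, the ratio is at most $(1+\gamma(1+\lambda)S/2)/(1+\gamma S)$. This is decreasing in
$S$, and less than $1$ at $S=R$.
\item If $|x-y|\ge\epsilon$ and $S\le R$, both chains accept $m$ times with probability at least $a_0^m$, and then
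$d_\epsilon(x_m,y_m)\le1/2$. So $\bbE[D(x_m,y_m)]\le1-a_0^m/2+\gamma(\lambda S+b)$, and the ratio is at most
$(1-a_0^m/4)\vee\lambda$.
\end{itemize}
Iterating this bound, with \eqref{eq:pcn} at intermediate times, gives (A\ref{a:contr}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bimodal}]
Given that one coordinate is $x$, the other is Gaussian with mean $2x$ and variance $\sigma^2$, restricted to $[-1,1]$.
With $F$ the standard normal distribution function, the quantile is
$$
\chi(x,u)=2x+\sigma F^{-1}\Big((1-u)F\Big(\frac{-1-2x}\sigma\Big)+uF\Big(\frac{1-2x}\sigma\Big)\Big).
$$
This is smooth on $[-1,1]\times[0,1]$, and the transition density is continuous and positive, so (B\ref{b:smooth}) holds.
The target is attractive. The proof of Proposition \ref{prop:verify} therefore gives
$\bbE|\xi^n(x)-\xi^n(y)|\le C\rho^n|x-y|$. Letting $y\to x$ shows that $\Lambda(1)<0$, so $\kappa>1$.

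Fix $p>1$, and choose $\epsilon\in(0,1/2)$ with $(3/2)^{p-1}(1-2\epsilon)>1$. Let $\mathsf{I}=[-1/4,1/4]$. As $\sigma\to0$,
$\chi(\cdot,u)$ tends to $x\mapsto2x$ in $C^1(\mathsf{I})$, uniformly in $u\in[\epsilon,1-\epsilon]$. For small $\sigma$ and
such $u$, we thus have $\partial_x\chi\ge3/2$ on $\mathsf{I}$ and $\chi(\mathsf{I},u)\supset\mathsf{I}$.

The second coordinate after $n$ sweeps is $\Psi(x_2)$, where $\Psi$ is a composition of $2n$ maps $\chi(\cdot,u)$. With
probability $(1-2\epsilon)^{2n}$ all the uniforms lie in $[\epsilon,1-\epsilon]$. In that case $\Psi$ maps a subinterval of
$\mathsf{I}$ onto $\mathsf{I}$ with $\Psi'\ge(3/2)^{2n}$ there. A change of variables gives
$$
\int_{\mathsf{I}}\bbE|\Psi'(x)|^pdx\ge\tfrac12\big[(3/2)^{p-1}(1-2\epsilon)\big]^{2n}.
$$
Since $\Psi'$ is an entry of $J_n$, we get $\Lambda(p)>0$, and so $\kappa\le p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
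The measure $\pi_{l-1}$ is the point mass at $0$. The measure $\pi_l$ is the law of $B(2^G\delta\wedge1)$, where $B$ is
Bernoulli with mean $|A|$, the Lebesgue measure of $A$, and $G$ is independent with
$\bbP(G=n)=(1-\vartheta)\vartheta^n$ for $n\ge0$. Hence
$$
\Delta_l=|A|\,m_\delta,\qquad m_\delta=\bbE[2^G\delta\wedge1]\ge\delta\vee\bbP(G\ge j)=\delta^{1\wedge\kappa}.
$$

For the first part we use Bakhvalov's averaging argument \cite{bakhvalov}. Divide $[0,1]$ into $2N$ equal cells, and
include each in $A$ independently with probability $1/2$. An evaluation reveals at most one cell. Given the revealed cells
and the algorithm's own randomness, the remaining cells are still independent fair coins. The conditional variance of $|A|$
is their number divided by $16N^2$, and their expected number is at least $N$. The MSE averaged over $A$ is thus at least
$m_\delta^2/(16N)$.

For the second part, the coarse chain stays at $0$ under every coupling. The limit is therefore the asymptotic variance of
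$\varphi$ for the uniformly ergodic kernel $K_l$. The functions $\varphi$ and $K_l^n(\varphi)$ are non-decreasing, so all
stationary autocovariances are non-negative. The limit is thus at least
$$
\Var_{\pi_l}(\varphi)\ge\pi_l(\{1\})\,\pi_l(\{\delta\})(1-\delta)^2\ge\delta^\kappa(1-\vartheta)/4.\qedhere
$$
\end{proof}

\end{document}
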